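# Learning Dynamic Treatment Regimes in Few Batches: A Graphical Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime (DTR) selects each of a patient's treatments from what has been observed so far. Zhang and Bareinboim (2020) proved that, given a causal diagram, an optimal DTR can be learned with regret $O(\sum_k\sqrt{D_kT\log T})$, where $D_k$ is the size of the $k$-th probability table. Their algorithm revises its policy after each of the $T$ patients. We obtain the smaller leading term $O(\sqrt{\sum_k D_k\,T\log T})$ using only $2L+\log_2\log_2T+4$ prespecified batches, where $L$ is read off the diagram.

When treatments may depend on the whole past and tables have bounded size, $L$ is at most a constant times the number of rounds needed to delete all covariates, if each round deletes those with fewer than $\log T$ remaining ancestors. We prove a matching lower bound for each individual diagram in a broad class. A second bound, $L=O(1+n/\log T)$ for $n$ binary treatments, holds however deep the diagram is. The minimum of the two bounds is tight for the worst placement of the treatments.

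## 1. Introduction

Clinical trials are run in cohorts. A protocol changes only at an interim analysis, and each analysis must wait for a cohort to complete its treatment. The number of analyses therefore matters alongside the regret.

Zhang and Bareinboim (2020), abbreviated ZB below, study online learning of DTRs with a known causal diagram. For $m$ covariates, their Theorem 3 shows that `OFU-DTR` has regret

$$O\Big(\sum_{k=1}^m\sqrt{D_kT\log(mT/\delta)}\Big)\tag{1}$$

with probability $1-\delta$. The approach was later extended to mixed policy scopes (Zhang & Bareinboim, 2022). For the related model of factored MDPs, Tian et al. (2020) and Chen et al. (2021) sharpened bounds of this type through variance arguments. All these algorithms may change their policy after every episode.

Batched learning is better understood without graphical structure. Bandits need about $\log\log T$ batches (Perchet et al., 2016; Gao et al., 2019). For tabular MDPs with horizon $H$, $O(H+\log\log T)$ batches suffice and $\Omega(H/\log T+\log\log T)$ are needed (Huang et al., 2022; Qiao et al., 2022; Zhang et al., 2022). A tabular method applied to a general DTR must use the history as its state, which forfeits the exponential saving in (1).

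We determine how the diagram governs the number of batches. Our contributions are the following. (1) For every diagram and policy space, we reduce the leading term of (1) and replace its $T$ updates by at most $2m+\log_2\log_2T+4$ batches (Thm. 2a). (2) We give two exploration procedures that reduce $m$ further, to a depth parameter of the diagram or to a quantity depending only on the treatments (Thm. 2b). (3) We prove matching lower bounds, diagram by diagram (Thms. 3 and 4).

The plan of two exploration passes followed by policy elimination comes from Zhang et al. (2022). The variance argument follows Azar et al. (2017) and Chen et al. (2021), who obtain comparable rates with unrestricted updates. The new elements are the depth parameter, the two exploration procedures, and the lower bounds for individual diagrams. Proofs are in Appendices A–C.

### 1.1. Preliminaries

There are $n\ge1$ treatments $\boldsymbol X$, $m\ge1$ recorded covariates $\boldsymbol S$, and an outcome $Y\in[0,1]$. They are generated by a structural causal model (SCM) compatible with a diagram $\mathcal G$, which may contain bidirected edges. Each treatment or covariate $V$ has a finite domain $\mathcal D_V$ with at least two elements.

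A policy $\sigma$ in the policy space $\Pi$ draws each $X$ from a rule $\sigma_X(x\mid h_X)$ with inputs $H_X$. Fix a topological order of the diagram under such policies, with $S_1\prec\dots\prec S_m$. We call $\Pi$ *full-history* if each $H_X$ contains all variables preceding $X$, as is usual for DTRs.

Let $\bar{\boldsymbol S}_k$ be the set of covariates connected to $S_k$ by bidirected paths within $\{S_1,\dots,S_k\}$, including $S_k$. The *context* $\boldsymbol Z_k$ consists of $\bar{\boldsymbol S}_k$ and its parents, with $S_k$ removed. We use the following factorization (Tian, 2002; ZB, Corollary 1):

$$P_{\boldsymbol x}(\boldsymbol s)=\prod_{k}P_k(s_k\mid \boldsymbol z_k).\tag{2}$$

A *row* is a pair $z=(k,\boldsymbol z_k)$. A *transition* $f$ is a row together with a value $s_k$, and has probability $P(f)=P_k(s_k\mid\boldsymbol z_k)$. Put

$$d_k=|\mathcal D_{S_k}|,\quad D_k=d_k|\mathcal D_{\boldsymbol Z_k}|,\quad D=\sum_kD_k,\quad D_{\max}=\max_kD_k,\quad K=|\mathcal D_{\boldsymbol X}|.$$

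For a prefix $h$ of a trajectory, let $P(h)$ be the product of its transition probabilities and $\sigma(h)$ the product of its decision probabilities. By (2), its probability under $\sigma$ is $P^\sigma(h)=P(h)\sigma(h)$. We identify $\sigma$ with the vector $(\sigma(h))_h$ and write $\Sigma$ for the convex hull of $\Pi$. A mixture is run by drawing a policy independently for each patient. By conditioning on the past, it can also be written as a full-history policy. A *covariate prefix* ends just before some $S_k$, and so determines a row $z(h)$.

As in ZB, the function $r=E_{\boldsymbol x}[Y\mid\boldsymbol s]$ is given and the transitions are unknown. Let $V(\sigma)=E^\sigma[r]$ and $V^*=\max_\Sigma V$. The regret is $R(T)=\sum_{t\le T}(V^*-Y^t)$.

Throughout, $T\ge2$ is known, $\iota=\log(7DT/\delta)$, and $C$ denotes absolute constants. Define

$$\Gamma=\sum_k|\mathcal D_{\boldsymbol Z_k}|\,\gamma_k,\qquad \gamma_k=d_k\iota .$$

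For full-history spaces we may instead take $\gamma_k=\min\{d_k\iota,\ \iota+\log|\mathcal D_{\boldsymbol S\cup\boldsymbol X}|\}$. In both cases $\iota\le\Gamma\le D\iota$.

## 2. Batched Dynamic Treatment Regimes

**Definition 1.** A *$B$-batch algorithm* divides the $T$ episodes into at most $B$ consecutive batches. Before each batch it fixes the batch size and one policy in $\Sigma$, using only earlier batches.

Our algorithms fix all sizes in advance. Our lower bounds allow the sizes to depend on the data.

### 2.1. Layering the Causal Diagram

**Definition 2 (Depth).** Take a partial order on $\boldsymbol S$, called ancestry, and an integer $w\ge1$. In each round, simultaneously delete every covariate with fewer than $w$ remaining strict ancestors. The covariates deleted in round $j$ form *layer $j$*. The number of rounds is the *$w$-depth*.

We use two orders:

- The *context order* is ancestry in the graph with arrows from $\boldsymbol Z_k$ to $S_k$. Its $w$-depth is $\ell_w$.
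- The *information order* is ancestry after arrows from $H_X$ to $X$ are added. Its $w$-depth is $\ell_w^+$.

**Lemma 1.** *For either order, with $\ell_w$ denoting its depth:*

1. *The union of the first $j$ layers is closed under taking ancestors.*
2. *Every covariate in a layer after $j$ has at least $w$ ancestors in layer $j$.*
3. *$\ell_w\le\lceil m/w\rceil$, and $\ell_{w'}\le\ell_w\le\lceil w'/w\rceil\ell_{w'}$ whenever $w\le w'$.*

The table gives three unconfounded examples with $H$ stages.

| Covariate graph | $\ell_w$ |
|---|---|
| Chain | $\lceil H/w\rceil$ |
| Ring of at least $2\sqrt w+1$ units, each depending on itself and its two neighbours at the previous stage | $\lceil H/\lfloor\sqrt w\rfloor\rceil$ |
| Complete binary tree directed toward its root | $\lceil H/\lfloor\log_2(w+1)\rfloor\rceil$ |

## 3. Batched Learning Algorithms

Let $N(z)$ be the current number of visits to row $z$. Let $\hat P$ be the empirical model, uniform on unvisited rows. The guarantees below hold on an event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix B.

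Each exploration procedure has a rule for declaring transitions *known*. The rule is applied between batches, is monotone in the counts, and requires at least $\nu=64m^2\iota$ observations of the transition. A trajectory *escapes* if it contains an unknown transition.

**Definition 3 (Sweep).** Let $\Lambda\ge D\iota$. An *$(L,\Lambda)$-sweep* takes a nonempty compact convex set $\Sigma'\subseteq\Sigma$ and an integer $t$, and runs $L$ batches of $t$ episodes. On $\mathcal E$ it satisfies two conditions:

1. Each deployed policy is a mixture of policies that follow a member of $\Sigma'$ until an unknown transition occurs.
2. At the end, $P^\sigma(\text{escape})\le\Lambda/t$ for every $\sigma\in\Sigma'$.

We select policies with a standard optimal-design argument (Kiefer & Wolfowitz, 1960; cf. Zhang et al., 2022, Lemma 1).

**Lemma 2.** *Let $\mathcal C\subset\mathbb R_{\ge0}^I$ be nonempty, compact and convex, with $I$ finite. Discard the coordinates that vanish on all of $\mathcal C$. For weights $a_i>0$ and $\theta\in(0,1]$, there is a strictly positive $y\in\mathcal C$ such that*

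$$\sum_ia_ix_iy_i^{-\theta}\le\sum_ia_iy_i^{1-\theta}\qquad\text{for all }x\in\mathcal C .$$

### 3.1. Exploring Layer by Layer

In the first sweep, a transition is known once it has been seen $\nu$ times. Batch $j$ treats layer $j$. Let $A$ be the union of the earlier layers. For $S_k$ in layer $j$, let $U_k$ consist of $S_k$ and its ancestors outside $A$, so that $|U_k|\le w$.

A *pattern* $a$ for $S_k$ specifies one transition for each member of $U_k$. Its transition at $S_k$ is its *target*. Let $E_a$ be the event that the trajectory contains $a$ and that all its transitions in $A$ are known.

The unknown probabilities in a pattern enter $P^\sigma(E_a)$ as a factor common to all policies. We can therefore maximize this probability without knowing them. For planning we use the strictly positive model $\tilde P$, which mixes each row of $\hat P$ with the uniform distribution, giving the latter weight $1/(2mT)$.

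**Algorithm 1** `Layer-Sweep`, batch $j$

- *Any policy space, information order.* Apply Lem. 2 with $\theta=1$ and unit weights to the vectors $(\tilde P^\sigma(E_a))_a$, $\sigma\in\Sigma'$. Deploy the resulting policy.
- *Full-history space, context order.*
  1. For each pattern $a$ and unknown transition $f_0$, let $E$ be the event that $E_a$ occurs and $f_0$ is the first unknown transition.
  2. An *$E$-policy* follows a member of $\Sigma'$. If the first unknown transition is $f_0$, it then switches to a possibly randomized rule that ignores all later covariates outside $A\cup U_k$. Let $\sigma_E$ maximize $\tilde P^\sigma(E)$ over $E$-policies.
  3. Deploy the uniform mixture of the $\sigma_E$. If no transition is unknown, deploy any member of $\Sigma'$.

**Lemma 3.** *The first variant is an $(\ell_w^+,\ Cm^2\iota D\,D_{\max}^{w-1})$-sweep. The second is an $(\ell_w,\ Cm^2\iota D^3D_{\max}^{w-1})$-sweep.*

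Under full history, the information order links covariates merely because a treatment reads them. The second variant shows that these links cost no batches.

### 3.2. Exploring with Few Treatments

A diagram can be deep and still have few treatments, each influencing covariates at many depths. The next sweep handles this case for full-history spaces, with any chosen number $L$ of batches.

Let $\eta=1/(4mL)$ and $\nu'=64\iota/\eta^2$. A row $z$ of $S_k$ is *open* if $N(z)\ge2\nu'd_k/\eta^2$. A transition is known if its row is open and it has been seen $\nu'$ times. Set

$$\lambda(z)=\frac{2\nu'd_k}{\eta N(z)}\ \text{ if $z$ is open},\qquad\lambda(z)=1\ \text{ otherwise}.$$

After batch $b$ of the sweep, write $\lambda_b(h)=\lambda(z(h))$, and let $\mathcal H_b$ be the set of covariate prefixes containing only known transitions. Let $K(h)$ be the number of joint values of the treatments not yet assigned in $h$.

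**Algorithm 2** `Power-Sweep`

1. In batch 1, choose all treatments uniformly.
2. After batch $b<L$, apply Lem. 2 to the vectors $(\sigma(h))_{h\in\mathcal H_b}$, $\sigma\in\Sigma'$, with $\theta=1/b$ and weights $\hat P(h)\lambda_b(h)K(h)^{1/b}$.
3. In batch $b+1$, follow the resulting policy until an unknown transition occurs, and act uniformly afterwards.

**Lemma 4.** *`Power-Sweep` is an $(L,\ Cm^4L^4\iota DK^{1/L})$-sweep.*

Power-type objectives have been used for exploration before (Zhang et al., 2021). Here the exponent changes with the batch index, so that Hölder's inequality multiplies the gains of successive batches.

### 3.3. Policy Elimination

Suppose every $\sigma\in\Sigma'$ escapes with probability at most $\varepsilon$. Let $\mathcal H$ be the set of covariate prefixes containing only known transitions, and put $\hat o^\sigma(z)=\sum_{h\in\mathcal H:\,z(h)=z}\hat P(h)\sigma(h)$.

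**Algorithm 3** `Eliminate`$(\Sigma',t,\varepsilon)$

1. Apply Lem. 2 to the vectors $\hat o^\sigma$, $\sigma\in\Sigma'$, with $\theta=1$ and weight $\gamma_k/\Gamma+d_k/D$ on each row of $S_k$.
2. Run the resulting policy for $t$ episodes. Let $\hat V$ be the value under the updated $\hat P$.
3. Return $\{\sigma\in\Sigma':\hat V(\sigma)\ge\max_{\Sigma'}\hat V-C_0u\}$, where $u=\sqrt{\Gamma/t}+(n+m)(\varepsilon+D\iota/t)$.

Fix an optimal policy $\sigma^*$. In the full-history case, take it to be optimal after every prefix.

**Lemma 5.** *For a suitable absolute constant $C_0$, the following holds on $\mathcal E$. If $\sigma^*\in\Sigma'$, the returned set is compact and convex, contains $\sigma^*$, and contains only policies with $V^*-V(\sigma)\le Cu$.*

Given an $(L,\Lambda)$-sweep, put $\kappa=(n+m)L\Lambda/\Gamma$ and $\tau=\max\{T/\Gamma,\kappa^4\}$. If $\Gamma\kappa^2\ge T$, we use one arbitrary batch. Otherwise we run the following algorithm, rounding sizes up and stopping after $T$ episodes.

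**Algorithm 4** `Batch-DTR`

1. Sweep $\Sigma$ with $t=\Gamma\sqrt\tau/L$.
2. Set $\Sigma'=$ `Eliminate`$(\Sigma,\ \Gamma\sqrt\tau,\ \tau^{-1/4}/(n+m))$.
3. Sweep $\Sigma'$ with $t=(n+m)\Lambda\sqrt\tau$.
4. For $i=\lceil\log_2\log_2\tau\rceil,\dots,1,0$, replace $\Sigma'$ by `Eliminate`$(\Sigma',\ \Gamma q_i,\ \tau^{-1/2}/(n+m))$, where $q_i=\max\{\sqrt\tau,\ \tau\,2^{1-2i-2^i}\}$.

**Theorem 1.** *With an $(L,\Lambda)$-sweep, `Batch-DTR` uses at most $2L+\log_2\log_2T+4$ batches. With probability at least $1-\delta$,*

$$R(T)\le C\sqrt{\Gamma T}+C\big((n+m)L\Lambda\big)^2/\Gamma .$$

Inserting the sweeps gives our main upper bound.

**Theorem 2.** *For every diagram and policy space, `Batch-DTR` can achieve either of the following with probability at least $1-\delta$.*

*(a) With at most $2m+\log_2\log_2T+4$ batches,*

$$R(T)\le C\sqrt{D\iota T}+C(n+m)^8D\iota .$$

*(b) With at most $2L+\log_2\log_2T+4$ batches,*

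$$R(T)\le C\sqrt{\Gamma T}+C(n+m)^{20}D^6\iota\,T^{1/4}.$$

*Here $w=1+\lfloor\log T/(8\log D_{\max})\rfloor$ and $L=\ell_w^+$. For a full-history space, one may instead take*

$$L=\min\Big\{\ell_w,\ \Big\lceil\frac{8\log K}{\log T}\Big\rceil\Big\}.$$

For $T\ge D$, the leading term is at most a constant times (1), and it is smaller by a factor of order $\sqrt m$ when the tables have equal size. Unlike (1), the theorem needs $T$ in advance and has a lower-order term, whose exponents we have not optimized. We make no claim of computational efficiency.

## 4. Lower Bounds on the Number of Batches

**Definition 4.** A diagram is *regular* if its context order equals ancestry along directed paths of covariates, and every covariate has a directed path to $Y$ through covariates only. It is *actuated* if the covariates can be assigned pairwise distinct treatment parents.

The condition on the order holds when no bidirected edge joins two covariates. More generally, it holds when any two covariates connected by a bidirected path of covariates are also connected by a directed one. Confounding with treatments or with $Y$ is unrestricted.

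**Theorem 3.** *Let $w_*=2\lceil\log_2(2mT)\rceil$. In each case below, every algorithm with fewer than $L$ batches has expected regret at least $T/2$ on some compatible SCM.*

*(a) $\mathcal G$ is any regular, actuated diagram, and $L=\ell_{w_*}$.*

*(b) $\mathcal G$ is obtained from any given regular diagram on $\boldsymbol S\cup\{Y\}$ by suitably attaching $n$ binary treatments, at most one as a parent of each covariate, and $L=\min\{\ell_{w_*},\,1+\lfloor n/(8w_*)\rfloor\}$.*

These instances can be made minimal in the sense of ZB's reduction. Append a final treatment that sees everything, and add arrows from all variables to $Y$. The proof is unchanged.

The next lemma is a Bernoulli version of the batched bandit bound of Perchet et al. (2016) and Gao et al. (2019).

**Lemma 6.** *If some covariate of a regular diagram has a treatment parent, every $B$-batch algorithm has worst-case expected regret at least $T^{1/2+2^{-B-1}}/(48B^3)$.*

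Let $B^*$ be the least number of batches that permits expected regret at most $\sqrt{DT}\log T$ on all compatible SCMs.

**Theorem 4.** *Consider full-history spaces with $D_{\max}$ bounded by a constant, $\log(n+m)\le\sqrt{\log T}$, and $T$ sufficiently large.*

*(a) For every regular, actuated diagram,*

$$B^*=\Theta\big(\ell_{\lceil\log T\rceil}+\log\log T\big).$$

*(b) For every regular diagram on $\boldsymbol S\cup\{Y\}$, the maximum of $B^*$ over attachments of $n$ binary treatments, at most one per covariate, is*

$$\Theta\big(\min\{\ell_{\lceil\log T\rceil},\ n/\log T\}+\log\log T\big).$$

*The constants and the threshold on $T$ depend only on the bound on $D_{\max}$.*

For example, actuate the three diagrams of Sec. 2.1. Apart from the $\log\log T$ term, the chain needs $\Theta(H/\log T)$ batches, the ring $\Theta(H/\sqrt{\log T})$, and the tree $\Theta(H/\log\log T)$. Diagrams with the same number of stages can thus require different orders of adaptivity.

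## 5. Conclusion

The regret guarantee of `OFU-DTR` can be sharpened while almost all of its policy updates are removed. For regular, actuated diagrams with bounded tables, a deletion process on the diagram gives the necessary number of batches up to a constant. Our upper bounds also cover arbitrary confounding, policy spaces and treatment placements. We have not proved matching lower bounds in that generality.

## Appendix A. Proofs of Results in Section 2

**Proof of Lemma 1.** (1) A remaining strict ancestor of $S$ has fewer remaining strict ancestors than $S$. It is therefore deleted no later than $S$.

(2) Among the given covariate and its ancestors, choose a minimal one that survives round $j$. It had at least $w$ strict ancestors at the start of that round. By minimality, all of them lie in layer $j$.

(3) The set surviving a round grows with the starting set and shrinks as $w$ grows. This gives $\ell_{w'}\le\ell_w$.

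Next, list any ancestor-closed set of remaining covariates in topological order. One round deletes at least its first $w$ members, or all of them if there are fewer. Applied to $\boldsymbol S$, this gives $\ell_w\le\lceil m/w\rceil$. Applied to a covariate and its ancestors, it shows that $\lceil w'/w\rceil$ rounds with parameter $w$ delete everything that one round with parameter $w'$ deletes. Induction and monotonicity finish the proof. ∎

## Appendix B. Proofs of Results in Section 3

By (2), we may generate trajectories by giving each row an independent i.i.d. sequence and reading its next entry at each visit. Let $\mathcal E$ be the intersection of the following events.

- **(E1)** For every transition $f$ and every sample size $1\le N\le T$ of its row,
 $$|\hat P(f)-P(f)|\le\sqrt{2P(f)\iota/N}+\iota/N.$$
- **(E2)** In the full-history case, let $v$ be the optimal continuation value and $\gamma=\iota+\log|\mathcal D_{\boldsymbol S\cup\boldsymbol X}|$. For every covariate prefix $h$ and every sample size $1\le N\le T$ of its row,
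 $$\Big|\sum_s(\hat P-P)(s\mid z(h))\,v(h,s)\Big|\le\sqrt{2\gamma\,\mathrm{Var}(h)/N}+\gamma/N,\tag{3}$$
 where $\mathrm{Var}(h)$ is the variance of $v(h,\cdot)$ under the true row.
- **(E3)** In every batch of size $t$, each row or transition with probability $p$ under the deployed policy occurs at least $tp/2-\iota$ times.
- **(E4)** With $\mu_t$ the policy of episode $t$, $\sum_{t\le T}(V(\mu_t)-Y^t)\le\sqrt{T\iota}$.

By Bernstein's inequality, (E1) and (E2) each fail with probability at most $2DTe^{-\iota}$. A binomial count $M$ with mean $tp$ satisfies $Ee^{-M}\le e^{-tp/2}$. Conditioning on the start of each batch and applying Markov's inequality gives the same bound for (E3). The Azuma–Hoeffding inequality bounds the failure probability of (E4) by $e^{-\iota}$. Hence $\Pr(\mathcal E)\ge1-\delta$. We work on $\mathcal E$ from now on.

Centering $v$ and applying Cauchy–Schwarz to (E1) shows that (3) also holds with $\gamma=d_k\iota$, simultaneously for all $[0,1]$-valued $v$.

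**Lemma 7.** *Let $0<\eta\le1$ and $\nu_\eta=64\iota/\eta^2$. If $f$ has been seen at least $\nu_\eta$ times, then $e^{-\eta}\le P(f)/\hat P(f)\le e^\eta$. Otherwise $NP(f)\le2\nu_\eta$, where $N$ is the count of its row.*

*Proof.* We may assume $N\ge1$. Put $a=N\hat P(f)$, $b=NP(f)$ and $x=|\sqrt a-\sqrt b|$. Then $|a-b|\ge\frac34x\sqrt b+\frac14x^2$, whereas (E1) gives $|a-b|\le\sqrt{2b\iota}+\iota$. Hence $x\le2\sqrt\iota=\eta\sqrt{\nu_\eta}/4$. If $a\ge\nu_\eta$, then $|\sqrt{b/a}-1|\le\eta/4$. Otherwise $b\le(5/4)^2\nu_\eta$. ∎

**Proof of Lemma 2.** Maximize $\sum a_iy_i^{1-\theta}$ over $\mathcal C$ if $\theta<1$, and $\sum a_i\log y_i$ if $\theta=1$. By convexity, $\mathcal C$ contains a strictly positive point. Each summand has infinite slope at zero, so the maximizer is strictly positive. Its derivative toward any $x\in\mathcal C$ is nonpositive, which is the stated inequality. ∎

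### Proof of Lemma 3

By Lem. 7 and the definition of $\tilde P$, every known transition satisfies $P(f)/\tilde P(f)\in[e^{-2/m},e^{2/m}]$.

Call a transition in layer $j$ *missed* if it is unknown after batch $j$. By (E3), a missed transition has probability at most $4\nu/t$ under the policy $\mu$ of that batch.

A trajectory that escapes at the end of the sweep contains a missed transition. Take one in the earliest possible layer $j$. The trajectory's transitions in earlier layers were all known before batch $j$. So it lies in an event $E_a$ of batch $j$ whose target is missed. It suffices to bound the total probability of these events.

*First variant.* For $\sigma\in\Pi$, the law $P^\sigma$ is a Bayesian network on the graph defining the information order. The set $A\cup U_k$, together with its treatment ancestors, is ancestral and determines $E_a$.

Sum out all other variables. Each remaining term of $P^\sigma(E_a)$ is a product of decision probabilities, the transition probabilities in $a$, and known transition probabilities. With $c=\prod_{f\in a}P(f)/\tilde P(f)$, we obtain

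$$e^{-2}c\,\tilde P^\sigma(E_a)\le P^\sigma(E_a)\le e^2c\,\tilde P^\sigma(E_a).\tag{4}$$

This extends to mixtures by linearity. Patterns discarded in Lem. 2 have probability zero on $\Sigma'$. For any other pattern with a missed target,

$$P^\sigma(E_a)\le e^4\,\frac{\tilde P^\sigma(E_a)}{\tilde P^\mu(E_a)}\,P^\mu(E_a)\le\frac{4e^4\nu}{t}\,\frac{\tilde P^\sigma(E_a)}{\tilde P^\mu(E_a)} .$$

By Lem. 2, these ratios sum to at most the number of patterns in the batch. Over all batches there are at most $DD_{\max}^{w-1}$ patterns, which proves the claim.

*Second variant.* Fix $E$, defined by $a$ and a transition $f_0$ at $S_i$. Call a covariate *ignored* if it follows $S_i$ and lies outside $A\cup U_k$. The event $E$ does not depend on ignored covariates. Neither does the context of any covariate that is not ignored, because $A\cup U_k$ is closed under context ancestors.

Under an $E$-policy, we can therefore sum the ignored covariates out of the probability of $E$, in reverse order. Every remaining term contains all transitions in the set $a\cup\{f_0\}$, and its other transitions are known. Thus (4) holds for $E$ and all $E$-policies, with $c$ now the product over $a\cup\{f_0\}$.

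Now take any $\sigma\in\Sigma'$, and let $\sigma'$ follow $\sigma$ with one change. If the first unknown transition is $f_0$, then $\sigma'$ privately simulates the ignored covariates from $P$ and passes the simulated values to $\sigma$. This is an $E$-policy. The joint law of the treatments and the covariates that are not ignored is unchanged, so $P^{\sigma'}(E)=P^\sigma(E)$. The optimality of $\sigma_E$ and (4) give

$$P^{\sigma_E}(E)\ge e^{-4}P^{\sigma'}(E)=e^{-4}P^\sigma(E).$$

A batch has at most $M=D^2D_{\max}^{w-1}$ events, so $P^\sigma(E)\le e^4MP^\mu(E)$.

If the target of $a$ is missed, then $E_a$ is the union of its events $E$ over $f_0$. The events sharing a missed target $f$ are disjoint, and each implies that $f$ occurs. Their total probability under $\sigma$ is therefore at most $4e^4M\nu/t$. Summing over at most $D$ targets proves the bound.

In both variants, the first condition of Def. 3 holds by construction. ∎

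### Proof of Lemma 4

The weights $\lambda$ have three properties:

- They never increase as data accumulate.
- At an open row, $\lambda\le\eta$, and by Lem. 7 the unknown transitions have total probability at most $\eta\lambda$.
- Along any trajectory, the weights $\lambda_b(h)$ of its prefixes in $\mathcal H_b$ sum to at most $1+m\eta$. Indeed, only the last such prefix can have a row that is not open.

Suppose a row has probability $p$ under the policy $\mu$ of batch $b$. By (E3), either $p\le4\iota/t$, or its count after the batch is at least $tp/4$. Since $\lambda\le\min\{1,\,2\nu'd_k/(\eta^2N)\}$, summing over rows gives

$$\sum_hP(h)\mu(h)\lambda_b(h)\le\beta:=\frac{8\nu'D}{\eta^2t},\tag{5}$$

where $h$ ranges over all covariate prefixes.

In sums involving $\sigma$, omit the terms with $\sigma(h)=0$. Define

$$\Phi_b(\sigma)=\sum_{h\in\mathcal H_b}P(h)\lambda_b(h)K(h)^{1/b}\sigma(h)^{1-1/b},\qquad G_b=\sup_{\sigma\in\Sigma'}\Phi_b(\sigma).$$

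The uniform policy has $\mu(h)=K(h)/K$, so (5) gives $G_1\le K\beta$. We claim that

$$G_{b+1}^{\,b+1}\le e\beta\,G_b^{\,b}\qquad(1\le b<L).\tag{6}$$

Fix $\sigma\in\Sigma'$, and let $\mu$ be the policy of batch $b+1$. For a covariate prefix $h$ with $\sigma(h)>0$, let $h^\circ$ be its longest prefix in $\mathcal H_b$. Lem. 2 gives $\mu(h^\circ)>0$. Uniform play after an escape gives $\mu(h)=\mu(h^\circ)K(h)/K(h^\circ)$. Consequently

$$\psi(h):=\big(K(h)/\mu(h)\big)^{1/b}=\psi(h^\circ).$$

On $\mathcal H_b$, the products $P(h)$ and $\hat P(h)$ agree within a factor $e^{m\eta}$. The design inequality of Lem. 2 therefore yields

$$\sum_{g\in\mathcal H_b}P(g)\sigma(g)\lambda_b(g)\psi(g)\le e^{2m\eta}G_b.\tag{7}$$

Next, for each $g\in\mathcal H_b$,

$$\sum_{h\in\mathcal H_{b+1}:\,h^\circ=g}P(h)\sigma(h)\lambda_{b+1}(h)\le(1+2m\eta)\,P(g)\sigma(g)\lambda_b(g).\tag{8}$$

To see this, condition on reaching $g$. If its row was not open after batch $b$, then $\lambda_b(g)=1$ and the third property applies. If it was open, the term $h=g$ contributes at most $\lambda_b(g)$. All other terms require an unknown transition at $g$, so together they contribute at most $\eta\lambda_b(g)(1+m\eta)$.

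Now apply Hölder's inequality, followed by (8), (7) and (5):

$$\begin{aligned}\Phi_{b+1}(\sigma)&=\sum_{h\in\mathcal H_{b+1}}P(h)\lambda_{b+1}(h)\,\big(\sigma(h)\psi(h)\big)^{\frac b{b+1}}\mu(h)^{\frac1{b+1}}\\&\le\Big(\sum_{\mathcal H_{b+1}} P\lambda_{b+1}\sigma\psi\Big)^{\frac b{b+1}}\Big(\sum_{\mathcal H_{b+1}} P\lambda_{b+1}\mu\Big)^{\frac1{b+1}}\le\big(e^{4m\eta}G_b\big)^{\frac b{b+1}}\beta^{\frac1{b+1}}.\end{aligned}$$

Since $4m\eta b\le1$, this proves (6). Hence $G_L\le e\beta K^{1/L}$. Finally, $\sigma(h)\le1\le K(h)$ gives

$$P^\sigma(\text{escape})\le\sum_{h\in\mathcal H_L}P(h)\sigma(h)\lambda_L(h)\le G_L\le Cm^4L^4\iota DK^{1/L}/t .$$

The first condition of Def. 3 holds by construction. ∎

### Proof of Lemma 5

Here "known" refers to the start of the batch. Define $o^\sigma$ like $\hat o^\sigma$, with $P$ in place of $\hat P$. On prefixes containing only known transitions, $P$ and $\hat P$ agree within a factor $e$, both before and after the batch.

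Let $\mu$ be the deployed policy, and put $N^+=N+\iota$ after the batch. By (E3), $N^+(z)\ge t\,o^\mu(z)/2$. The design weights sum to at most $2$. Thus for every $\sigma\in\Sigma'$, with $k$ the index of row $z$,

$$\sum_z\frac{o^\sigma(z)\gamma_k}{N^+(z)}\le\frac{C\Gamma}t,\qquad\sum_z\frac{o^\sigma(z)d_k\iota}{N^+(z)}\le\frac{CD\iota}t.\tag{9}$$

We may replace $N$ by $N^+$ in (E1) and (3) at the cost of a constant, since the resulting bounds are trivial when $N<\iota$. In particular, the updated model satisfies $\hat P(f)\le2P(f)+C\iota/N^+$. Summing over the first unknown transition and using (9) gives

$$\hat P^\sigma(\text{escape})\le C(\varepsilon+D\iota/t).\tag{10}$$

In the full-history case, let $v$ be the optimal continuation value under $P$. Otherwise, write $\sigma$ as a full-history policy and let $v$ be its continuation value under $P$. Under $P^\sigma$, the process $(1-v)^2$ increases in conditional mean by $\mathrm{Var}(h)$ at each covariate. Its conditional mean does not decrease at a treatment. Hence

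$$\sum_hP(h)\sigma(h)\mathrm{Var}(h)\le1.\tag{11}$$

Put $\xi(h)=\sum_s(\hat P-P)(s\mid z(h))v(h,s)$, so that $|\xi|\le1$. Let $h_k$ be the prefix before $S_k$, and let $\hat E^\sigma$ be expectation under $\hat P^\sigma$. By (3), Cauchy–Schwarz and (9)–(11),

$$\hat E^\sigma\sum_k|\xi(h_k)|\le e\sum_{h\in\mathcal H}P(h)\sigma(h)|\xi(h)|+m\hat P^\sigma(\text{escape})\le C_1u$$

for an absolute constant $C_1$. Take $C_0=2C_1$.

Let $g$ be the sum of $v(h)-v(h,x)$ over the treatments of a trajectory. Telescoping $v$ gives $\hat V(\sigma)=v(\emptyset)-\hat E^\sigma g+\hat E^\sigma\sum_k\xi(h_k)$. Therefore

$$\big|\hat V(\sigma)-v(\emptyset)+\hat E^\sigma g\big|\le C_1u.\tag{12}$$

If $v$ is the value of $\sigma$, then $\hat E^\sigma g=0$. So $|\hat V-V|\le C_1u$ on $\Sigma'$, which shows that $\sigma^*$ survives and that every survivor is within $4C_1u$ of optimal.

In the full-history case, $v(\emptyset)=V^*$ and $0\le g\le n$, with $g=0$ under $\sigma^*$. By (12), $\max_{\Sigma'}\hat V\le V^*+C_1u$ and $\hat V(\sigma^*)\ge V^*-C_1u$. Thus $\sigma^*$ survives, and every survivor has $\hat E^\sigma g\le4C_1u$. Separating the trajectories that escape,

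$$V^*-V(\sigma)=E^\sigma g\le e\hat E^\sigma g+n\varepsilon\le Cu.$$

The returned set is compact and convex because $\hat V$ is linear. ∎

### Proof of Theorem 1

The case $\Gamma\kappa^2\ge T$ is trivial. Otherwise $16\le\tau\le T^2$ and $L\le\kappa\le\tau^{1/4}$. With $I=\lceil\log_2\log_2\tau\rceil$, the number of batches is at most $2L+I+2$, which gives the stated count. Since $q_0=\tau$, the schedule covers all $T$ episodes. We bound $\sum_t(V^*-V(\mu_t))$ step by step.

*Steps 1 and 2* use $O(\Gamma\sqrt\tau)$ episodes. After Step 1, every policy escapes with probability at most $L\Lambda/(\Gamma\sqrt\tau)\le\tau^{-1/4}/(n+m)$. So Lem. 5 applies in Step 2, with $u\le3\tau^{-1/4}$.

*Step 3* uses at most $2\kappa\Gamma\sqrt\tau$ episodes. Its policies follow a survivor unless an escape occurs, and escape probabilities only decrease over time. Each episode therefore costs $O(\tau^{-1/4})$, for a total of $O(\Gamma\sqrt\tau)$. Afterwards, survivors escape with probability at most $\tau^{-1/2}/(n+m)$.

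*Step 4* begins with a batch of $O(\Gamma\sqrt\tau)$ episodes. After the batch with index $i$, Lem. 5 applies with

$$u\le q_i^{-1/2}+\tau^{-1/2}+\kappa/q_i\le3q_i^{-1/2}.$$

The remaining batches thus cost at most

$$C\Gamma\sum_{i<I}\frac{q_i}{\sqrt{q_{i+1}}}\le C\Gamma\sum_{i<I}\big(2^{3/2-i}\sqrt\tau+\tau^{1/4}\big)\le C\Gamma\sqrt\tau.$$

Add (E4), and use $\Gamma\sqrt\tau\le\sqrt{\Gamma T}+\Gamma\kappa^2$. ∎

### Proof of Theorem 2

For (a), use the first variant of `Layer-Sweep` with $w=1$ and $\Gamma=D\iota$. Then $L\le m$ and $\Lambda=Cm^2D\iota$.

For (b), use the sweep corresponding to the stated $L$. We have $D_{\max}^{w-1}\le T^{1/8}$, and $K^{1/L}\le T^{1/8}$ whenever `Power-Sweep` is chosen. In every case $L\le m$ and $\Lambda\le Cm^8D^3\iota T^{1/8}$.

Both bounds follow from Thm. 1 and $\Gamma\ge\iota$. ∎

## Appendix C. Proofs of Results in Section 4

Label two values of each domain $0$ and $1$. The mechanisms of a compatible SCM may ignore some of their arguments.

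### Proof of Theorem 3

Write $w=w_*$ and use the layers of the context order. We first find disjoint sets of treatments $\boldsymbol X_1,\dots,\boldsymbol X_{L-1}$, and assign a parent in $\boldsymbol X_j$ to each covariate of layer $j<L$, so that the following holds.

> $(\ast)$ For every $j<L$ and every covariate in a later layer, its ancestors in layer $j$ have at least $w/2$ distinct assigned treatments.

In case (a), this follows from actuation and Lem. 1(2).

In case (b), take $|\boldsymbol X_j|=8w$ and assign parents independently and uniformly. Fix $j$, a later covariate, and $w$ of its ancestors in layer $j$. If they receive fewer than $w/2$ distinct treatments, then at least $w/2$ draws are repeats made when fewer than $w/2$ treatments have appeared. Each such repeat has conditional probability at most $1/16$. The failure probability is thus at most $2^w16^{-w/2}=2^{-w}$. There are at most $m^2<2^w$ cases, so some assignment satisfies $(\ast)$.

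*The model.* Give each treatment an independent uniform key in $\{0,1\}$, fixed across episodes. A covariate equals $1$ if all its covariate parents equal $1$ and its assigned treatment, if any, equals its key. Otherwise it equals $0$.

Let $S_*$ be a maximal covariate in the last layer. By regularity it is a parent of $Y$. Set $Y=r=I_{\{S_*=1\}}$, a function that does not depend on the keys. Playing the keys gives $V^*=1$.

*A modified run.* Suppose the algorithm has fewer than $L$ batches. Consider the run in which, during batch $j$, all covariates in layers after $j$ are forced to $0$. In this run the size and policy of batch $j$ are independent of the keys of $\boldsymbol X_j$.

Within one episode of that batch, each $X\in\boldsymbol X_j$ is chosen before any covariate that uses its key. Exposing the keys in the order of the treatments shows that any given $w/2$ of them are all matched with probability at most $2^{-w/2}$.

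Call an episode of batch $j$ *lucky* if, for some covariate in a later layer, all treatments assigned to its ancestors in layer $j$ match their keys. By $(\ast)$, the expected number of lucky episodes is at most $Tm2^{-w/2}\le1/2$.

In an episode that is not lucky, every covariate after layer $j$ has an ancestor in layer $j$ equal to $0$. By regularity, this zero propagates to it along a directed path, so forcing it to $0$ changes nothing. With probability at least $1/2$, the true and modified runs therefore coincide, and $Y=0$ in every episode. The expected regret is at least $T/2$ on average over the keys, and hence for some choice of keys. ∎

### Proof of Lemma 6

Let $S$ have a treatment parent $X$. Make $S$ Bernoulli with a mean depending on $X$, copy it along a path to $Y$, and keep all other covariates constant. Under the null model $P_0$, every mean is $1/2$.

Put $\rho=T^{1/(2-2^{1-B})}$, $t_0=1$ and $t_b=\rho\sqrt{t_{b-1}}$. This sequence increases to $t_B=T$. So some batch $b$ has size at least $t_b/B$. Let $J$ be the first such index.

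Every policy plays at least one of the values $0,1$ with probability at most $1/2$. Hence there are $b$ and $x\in\{0,1\}$ for which the event

$$F=\{J=b,\text{ and the policy of batch $b$ plays $x$ with probability at most }1/2\}$$

has $P_0(F)\ge1/(2B)$. This event is determined by the algorithm's randomness and the first $\lfloor t_{b-1}\rfloor$ episodes.

Raise the mean at $x$ by $\epsilon=1/(6B\sqrt{t_{b-1}})$. Each episode contributes at most $4\epsilon^2$ to the relative entropy with respect to $P_0$. By Pinsker's inequality, $F$ has probability at least $1/(4B)$ in the new model. The expected regret there is at least

$$\frac1{4B}\cdot\frac{t_b}B\cdot\frac\epsilon2=\frac{\rho}{48B^3},$$

and $\rho\ge T^{1/2+2^{-B-1}}$. ∎

### Proof of Theorem 4

Attaching at most one binary parent to each covariate preserves the context order and at most squares $D_{\max}$. The parameters $w$ of Thm. 2 and $w_*$ of Thm. 3 are both $\Theta(\log T)$. By Lem. 1(3), both corresponding depths are $\Theta(\ell_{\lceil\log T\rceil})$.

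For the upper bounds, apply Thm. 2(b) with $\delta=1/T$. Its second term is $T^{1/4+o(1)}$. The expected regret is thus $O(\sqrt{DT\log T})$, which is below $\sqrt{DT}\log T$ for large $T$. In case (b) we also use $K=2^n$.

For the lower bounds, note that $\sqrt{DT}\log T<T/2$. So Thm. 3 gives the first term in each case.

It remains to obtain the term $\log\log T$. In case (b), choose an attachment with at least one edge. If $B^*\le\log_2\log T$, then Lem. 6 implies

$$2^{-B^*-1}\log T\le\log\big(48(B^*)^3\sqrt D\log T\big)=O(\sqrt{\log T}).$$

Hence $B^*\ge\frac12\log_2\log T-O(1)$ in all cases. The larger of the two lower bounds is at least half their sum. ∎
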